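# Certified Robust Accuracy Is Bounded by Bayes Errors from Beyond the Vicinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified training protects neural networks from adversarial examples at a large cost in accuracy. Zhang and Sun traced part of this cost to the data: certified robust accuracy is at most one minus the Bayes error of the distribution convolved with the perturbation vicinity. Their bound, like the optimal-transport bounds, moves each input only within its vicinity. We show that in high dimension one may move it farther, with an exponentially small correction that is independent of the distribution and of the number of classes. The vicinity can be widened by any factor below $\sqrt2$ in $L^2$, by any factor below $4/3$ in $L^1$, and by a constant factor in $L^p$ exactly when $p<\infty$. For identifiable noise with i.i.d. coordinates, the best universal factor is exactly $2^{\min(1/p,\,1-1/p)}$. On certain $K$-class distributions, our bound gives the true limit $1/K$, while optimal transport cannot go below $1/4$ and the original convolution bound tends to $1$.

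## 1 Introduction

Small perturbations of an input can change the prediction of a neural network [17]. Certified training seeks networks that provably resist every perturbation in a prescribed vicinity [13], but these networks are much less accurate than ordinary ones. It is therefore useful to know how much of the loss is forced by the data.

Zhang and Sun [22] approached this question through Bayes errors. Let $R_D(\epsilon)$ be the best robust accuracy on a distribution $D$ at radius $\epsilon$. Let $v_r$ be the uniform density on the ball of radius $r$, and let $\beta$ denote the Bayes error. The core of their result is

$$R_D(\epsilon)\le 1-\beta_{D*v_\epsilon}\le 1-\beta_D. \tag{1}$$

Optimal-transport bounds [3, 15, 9, 8] replace the uniform perturbation in (1) by the most damaging one. They are exact for two classes, and for any number of classes if predictions may be randomised. Deterministic classifiers, which are the ones that certified training produces, can have a lower limit.

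All these arguments keep the perturbed input inside its vicinity. This looks unavoidable, since a robust classifier promises nothing outside it. However, the Bayes classifier of the convolved distribution need not be the robust classifier. Robustness implies that much of the data lies in well-separated sets, and we show that such sets stay distinguishable under noise that almost always leaves the vicinity.

We have two goals. The first is to widen the convolution in (1). For $L^2$ vicinities in $\mathbb R^d$, every $D$ and every $0<\lambda<\sqrt2$, we prove

$$R_D(\epsilon)\le 1-\beta_{D*v_{\lambda\epsilon}}+\sqrt{\pi(d+1)}\,\big(\theta e^{1-\theta}\big)^{d/4},\qquad \theta=2/\lambda^2 \tag{2}$$

(Theorem 1). In the dimension of CIFAR-10, $d=3072$, the last term is below $0.1\%$ at $\lambda=1.3$. Theorems 2 and 3 treat other noise distributions and all finite $p$.

The second goal is to find the limits of such widening. We show that the constant for i.i.d. noise is optimal (Theorem 4) and that $L^\infty$ vicinities cannot be widened (Proposition 1). We also give distributions on which (2) is tight and the optimal-transport bound is not (Theorem 5).

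## 2 Preliminary and Problem Definition

Inputs lie in $\mathbb R^d$ and labels in a finite set. A distribution $D$ is the Borel law of an example $(X,Y)$, and $\mu_k(A)=P(X\in A,\,Y=k)$. A classifier is a Borel map from inputs to labels. Distances are measured in the $L^p$ norm.

### 2.1 Robustness in Classification

**Definition 1 (Robust accuracy).** A classifier $h$ is robust at $(x,y)$ if $h(x')=y$ whenever $\|x'-x\|\le\epsilon$. We write

$$R_D(\epsilon)=\sup_h P\big(h\text{ is robust at }(X,Y)\big).$$

The event has an analytic complement, so it is measurable in the completion of $D$. This is the notion checked by verifiers, and no sound verifier can certify an accuracy above $R_D(\epsilon)$. We do not use the stricter variant also studied in [22].

A randomised classifier assigns a probability vector $h(x)$ to each input. The strongest optimal-transport bound [9, 8] equals the optimum over such classifiers,

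$$\bar R_D(\epsilon)=\sup_h E\Big[\inf_{\|x'-X\|\le\epsilon}h(x')_Y\Big]\ \ge\ R_D(\epsilon).$$

### 2.2 Bayes Errors of Convolved Distributions

A *kernel* is a probability density $u$ on $\mathbb R^d$. The distribution $D*u$ is obtained by adding independent noise with density $u$ to the input. Its Bayes error, the least error of any classifier, satisfies

$$1-\beta_{D*u}=\int\max_k(\mu_k*u).$$

Adding further independent noise cannot decrease the Bayes error [22, Theorem 2].

Zhang and Sun also propose replacing $\beta_{D*v_\epsilon}$ in (1) by a larger closed form $\zeta_D$. It labels $D*v_\epsilon$ by its Bayes classifier, convolves again, and counts as errors all inputs whose label is then uncertain. This form is not a valid bound in general. Take $d=\epsilon=1$ and two equally likely classes at the points $\pm5/4$. The uncertain region is $(-3/4,3/4)$, so $\zeta_D=1/4$, yet the sign classifier is robust with probability one. We therefore take (1) as the baseline. Corollary 2 recovers a valid boundary term.

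**Problem Definition.** For which kernels $u$ does $R_D(\epsilon)\le 1-\beta_{D*u}+o(1)$ hold as $d\to\infty$, uniformly over all distributions and numbers of classes? In particular, how far beyond $\epsilon$ may the radius of the noise be?

## 3 An Upper Bound of Robustness from Wider Convolutions

We first reduce the problem to the overlap of two convolved measures. We then bound this overlap explicitly in $L^2$, and by a different argument in every $L^p$ with $p<\infty$.

### 3.1 Two classes control any number of classes

**Definition 2 (Overlap).** The overlap of a kernel $u$ is

$$\alpha(u)=\sup\int\sqrt{(\mu*u)(\mu'*u)},$$

where $\mu,\mu'$ range over compactly supported probability measures whose supports are at distance at least $2\epsilon$.

If $u\le Mu'$ pointwise, then $\alpha(u)\le M\alpha(u')$.

**Lemma 1.** For every distribution $D$ and kernel $u$,

$$(1-\alpha(u))\,R_D(\epsilon)\le 1-\beta_{D*u}.$$

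In particular, $R_D(\epsilon)\le1-\beta_{D*u}+\alpha(u)$.

*Proof.* Fix a classifier $h$ and compact sets $C_k$ such that $h$ is robust at $(x,k)$ for all $x\in C_k$. Points of different sets are more than $2\epsilon$ apart, since otherwise their midpoint would receive two labels. Put

$$\nu_k=\mu_k|_{C_k},\qquad f_k=\nu_k*u,\qquad f=\sum_kf_k,\qquad m=\int f.$$

Let $S$ be a uniformly random set of labels, with $f_S=\sum_{k\in S}f_k$ and $m_S=\int f_S$. Where $f>0$, the inequality $\max_kf_k\ge\sum_kf_k^2/f$ gives

$$f-\max_kf_k\le\frac{\sum_{k\ne l}f_kf_l}{f}=4E_S\frac{f_Sf_{S^c}}{f}\le2E_S\sqrt{f_Sf_{S^c}}. \tag{3}$$

Integrating, we get

$$m-\int\max_kf_k\le2\alpha(u)\,E_S\sqrt{m_Sm_{S^c}}\le\alpha(u)\,m. \tag{4}$$

Hence $1-\beta_{D*u}\ge\int\max_k f_k\ge(1-\alpha(u))m$. By inner regularity, the supremum of $m$ over $h$ and the sets $C_k$ is $R_D(\epsilon)$. ∎

### 3.2 The Euclidean vicinity can be widened by √2

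In this subsection $p=2$. Let $g_t$ be the centred Gaussian density with variance $t$ in each coordinate, and put $M_d=\sqrt{\pi(d+1)}$. For $0<\lambda<\sqrt2$, define

$$I(\lambda)=\tfrac14(\theta-1-\ln\theta)>0,\qquad\theta=2/\lambda^2.$$

**Theorem 1.** Let $0<\lambda<\sqrt2$ and $t=\lambda^2\epsilon^2/d$. Then

$$\alpha(g_t)\le e^{-dI(\lambda)},\qquad\alpha(v_{\lambda\epsilon})\le M_d\,e^{-dI(\lambda)}.$$

Consequently, (2) holds for every distribution $D$.

*Proof.* Take $\mu,\mu'$ as in Definition 2, and let $t>0$ vary. Put $f=\mu*g_t$, $f'=\mu'*g_t$ and $w=\sqrt{ff'}$. For a fixed point $y$, draw $X$ from the posterior $g_t(y-x)\mu(dx)/f(y)$, and set

$$a=E[y-X],\qquad s=E\|y-X\|^2.$$

Define $X',a',s'$ in the same way from $\mu'$, with $X'$ independent of $X$. The supports are separated, so

$$4\epsilon^2\le E\|X-X'\|^2=s+s'-2\langle a,a'\rangle\le s+s'+\tfrac12\|a-a'\|^2. \tag{5}$$

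Differentiation under the integral gives $\nabla f/f=-a/t$ and $2\partial_tf/f=\Delta f/f=s/t^2-d/t$. Therefore

$$\frac{\partial_tw}{w}=\frac{s+s'}{4t^2}-\frac d{2t},\qquad\frac{\Delta w}{w}=\frac{s+s'}{2t^2}-\frac dt-\frac{\|a-a'\|^2}{4t^2}.$$

Combining these identities with (5),

$$\frac{\partial_tw-\frac14\Delta w}{w}=\frac{s+s'+\frac12\|a-a'\|^2}{8t^2}-\frac d{4t}\ \ge\ \frac{\epsilon^2}{2t^2}-\frac d{4t}.$$

Since the supports are compact, $w$ and these derivatives have Gaussian decay in $y$, locally uniformly in $t$. Thus $\int\Delta w=0$, and $F(t)=\int w$ satisfies

$$\frac{\mathrm d}{\mathrm dt}\ln F(t)\ge\frac{\epsilon^2}{2t^2}-\frac d{4t}.$$

Integrate from $t=\lambda^2\epsilon^2/d$ to $T=2\epsilon^2/d$. The right side integrates to $dI(\lambda)$, and $F(T)\le1$ by Cauchy–Schwarz. This proves the first bound.

On the ball of radius $r$, we have $g_{r^2/d}\ge(2\pi er^2/d)^{-d/2}$. The volume formula and Stirling's inequality give

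$$v_r\le\Gamma(1+d/2)(2e/d)^{d/2}\,g_{r^2/d}\le\sqrt{\pi d}\,e^{1/(6d)}g_{r^2/d}\le M_d\,g_{r^2/d}. \tag{6}$$

This proves the second bound, and Lemma 1 gives (2). ∎

Intuitively, two separated classes can explain the same observation only by using unusually long noise vectors or by lying in different directions from it. In either case, a little more noise increases their overlap quickly. The overlap never exceeds one, so it must have been very small to begin with.

The next corollary gives a Bayes term that is at least as large as the one in (1) for every distribution.

**Corollary 1.** For $0<\eta<1$ and every $D$,

$$R_D(\epsilon)\le1-\beta_{D*v_\epsilon*v_{\eta\epsilon}}+M_d^2\,e^{-dI(\sqrt{1+\eta^2})}.$$

*Proof.* By (6), $v_\epsilon*v_{\eta\epsilon}\le M_d^2\,g_{(1+\eta^2)\epsilon^2/d}$. Apply Theorem 1 and Lemma 1. ∎

The extra room can also be spent on a margin. The convolved distribution is then charged for its mass near the decision boundary, as $\zeta_D$ was meant to do.

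**Corollary 2.** Let $0<\lambda<\lambda_0<\sqrt2$, and let $\kappa>0$ satisfy $\kappa^2<2(\lambda_0^2-\lambda^2)I(\lambda_0)$. There are $C,c>0$, depending only on these parameters, such that for every $D$,

$$R_D(\epsilon)\le R_{D*v_{\lambda\epsilon}}(\kappa\epsilon)+Ce^{-cd}.$$

In particular, $R_D(\epsilon)\le R_{D*v_\epsilon}(\epsilon/8)+Ce^{-cd}$.

*Proof.* Take $\nu_k$ and $m$ as in Lemma 1. Put $t_0=\lambda_0^2\epsilon^2/d$ and $\tau=(\lambda_0^2-\lambda^2)\epsilon^2/d$. Let $h_0=\arg\max_k\nu_k*g_{t_0}$, and let $e_k(y)=P(h_0(y+G)\ne k)$ with $G\sim g_\tau$. By (6), (4) and Theorem 1,

$$\sum_k\int e_k\cdot(\nu_k*v_{\lambda\epsilon})\le M_d\sum_k\int e_k\cdot(\nu_k*g_{t_0-\tau})\le M_d\,e^{-dI(\lambda_0)}.$$

Let $\Phi$ be the standard normal distribution function. The Gaussian smoothing inequality [5] states that

$$e_k(y')\le\Phi\big(\Phi^{-1}(e_k(y))+\|y'-y\|/\sqrt\tau\big).$$

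At any point, at most one $e_k$ is below $1/2$. Hence $\arg\min_ke_k$ is robust at $(y,k)$ with radius $\kappa\epsilon$ whenever $e_k(y)<b:=\Phi(-\kappa\epsilon/\sqrt\tau)$. Markov's inequality gives

$$R_{D*v_{\lambda\epsilon}}(\kappa\epsilon)\ge m-M_d\,e^{-dI(\lambda_0)}/b.$$

The last term is exponentially small, because $\ln(1/b)=d\kappa^2/(2(\lambda_0^2-\lambda^2))+O(\ln(d+1))$. Take the supremum over $m$. For the special case, choose $\lambda=1$ and $\lambda_0^2=5/4$, and note that $(0.6-\ln1.6)/8>1/64$. ∎

These bounds can be combined with any attack. If $\tilde D$ is obtained by moving each input by at most $s\le\epsilon$, then $R_D(\epsilon)\le R_{\tilde D}(\epsilon-s)$ by the triangle inequality, and our bounds apply to the right side. The case $s=\epsilon$, with no noise, is the optimal-transport argument.

### 3.3 Every $L^p$ vicinity with finite $p$ can be widened

Fix $1\le p<\infty$. The heat equation is no longer available, so we work one coordinate at a time.

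**Definition 3 (Product kernels).** A density $\varphi$ on $\mathbb R$ is *regular* if it is continuous, bounded and positive, and $\int e^{a|z|^p}\varphi<\infty$ for some $a>0$. It is *identifiable* if it is regular and its Fourier transform has no real zero. Let $\xi_1,\xi_2,\dots$ be i.i.d. with density $\varphi$, and put $m_p=E|\xi_1|^p$. The kernel $u_{\varphi,r}$ is the density of $\sigma(\xi_1,\dots,\xi_d)$, where $d\sigma^pm_p=r^p$.

The norm of this noise concentrates at $r$. The Fourier condition ensures that $D*u_{\varphi,r}$ determines $D$.

**Theorem 2.** Let $\lambda_p=2^{\min(1/p,\,1-1/p)}$. For every identifiable $\varphi$ and $0<\lambda<\lambda_p$, there is $c=c(\varphi,p,\lambda)>0$ such that $\alpha(u_{\varphi,\lambda\epsilon})\le e^{-cd}$ for all $d$. Thus, for every $D$,

$$R_D(\epsilon)\le1-\beta_{D*u_{\varphi,\lambda\epsilon}}+e^{-cd}.$$

For $p\le2$, the same holds whenever $0<\lambda<2\big(m_p/E|\xi_1-\xi_2|^p\big)^{1/p}$.

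To prove this, we study pairs whose overlap is not exponentially small. Let $\varphi$ be regular. Consider a sequence of dimensions $d$ and compactly supported probability measures $\mu,\mu'$ on $\mathbb R^d$. Put

$$f=\mu*\varphi^{\otimes d},\qquad f'=\mu'*\varphi^{\otimes d},\qquad F=\int\sqrt{ff'}.$$

Draw $W$ with density $\sqrt{ff'}/F$. Given $W=y$, draw $X$ and $X'$ independently from the posteriors $\varphi^{\otimes d}(y-x)\mu(dx)/f(y)$ and $\varphi^{\otimes d}(y-x)\mu'(dx)/f'(y)$. Draw an independent uniform coordinate $i$, and set

$$Z=W_i-X_i,\qquad Z'=W_i-X_i'.$$

Let $Q,Q'$ be the conditional laws of $Z,Z'$ given $(W,i)$, and write $Q\psi=\int\psi\,dQ$. Call a Borel function $\psi$ *moderate* if $|\psi(z)|\le C(1+|z|^p)$ for some $C$.

**Lemma 2.** Suppose that $d^{-1}\ln F\to0$ along the sequence, and let $\psi$ be moderate.

(a) Both $E\psi(Z)$ and $E\psi(Z')$ tend to $\int\psi\varphi$.

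(b) If $\psi\varphi$ lies in the $L^1(\mathbb R)$-closed linear span of the translates of $\varphi$, then $E|Q\psi-Q'\psi|\to0$.

*Proof.* (a) The law of $(X,W-X)$ has density $b(x+z)$ with respect to $\mu(dx)\varphi^{\otimes d}(z)dz$, where $b=\sqrt{f'/f}/F$. Its relative entropy is therefore $E\ln b(W)$. The same holds for the primed pair, with $b'=\sqrt{f/f'}/F$. Since $bb'=F^{-2}$, these two nonnegative relative entropies sum to $2\ln(1/F)$.

Relative entropy decreases under marginalisation, is superadditive over coordinates when the reference measure is a product, and is convex. Hence

$$\mathrm{KL}(\mathrm{law}(Z)\,\|\,\varphi)\le\frac2d\ln\frac1F\to0.$$

For small $|s|$, the variational inequality for relative entropy gives

$$s\,E\psi(Z)\le\mathrm{KL}(\mathrm{law}(Z)\,\|\,\varphi)+\ln\int e^{s\psi}\varphi<\infty.$$

Pass to the limit along the sequence, divide by $s$, and let $s\to0$ from each side. The argument for $Z'$ is identical.

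(b) For a function $k$ on $\mathbb R$, put

$$f_i[k](y)=\int k(y_i-x_i)\prod_{j\ne i}\varphi(y_j-x_j)\,\mu(dx),$$

and define $f_i'[k]$ likewise. For bounded $\rho\ge0$, we have $Q\rho=f_i[\rho\varphi](W)/f(W)$, so

$$E\sqrt{Q\rho\cdot Q'\rho}=\frac1{dF}\sum_i\int\sqrt{f_i[\rho\varphi]\,f_i'[\rho\varphi]}. \tag{7}$$

The right side is unchanged when $\rho\varphi$ is translated.

Fix a shift $\tau$ and a cap $M$, and define

$$\rho_{\tau,M}(z)=\min\Big\{\frac{\varphi(z+\tau)}{\varphi(z)},M\Big\},\qquad\chi(z)=\min\Big\{1,\frac{M\varphi(z-\tau)}{\varphi(z)}\Big\}.$$

Write $\rho=\rho_{\tau,M}$. Then $(\rho\varphi)(z)=(\chi\varphi)(z+\tau)$. The common integral $\omega_{\tau,M}$ of these two functions increases to $1$ as $M\to\infty$. By (7) and the inequality $\sqrt{ab}\ge a+b-1$ on $[0,1]^2$,

$$E\sqrt{Q\rho\cdot Q'\rho}=E\sqrt{Q\chi\cdot Q'\chi}\ge E[Q\chi+Q'\chi]-1.$$

Part (a) now gives

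$$\limsup E\big(\sqrt{Q\rho}-\sqrt{Q'\rho}\big)^2\le2\omega_{\tau,M}-2(2\omega_{\tau,M}-1)=2(1-\omega_{\tau,M}).$$

By Cauchy–Schwarz, $\limsup E|Q\rho-Q'\rho|\le\sqrt{8(1-\omega_{\tau,M})}$.

Given $\eta>0$, choose a finite sum with $\|\psi\varphi-\sum_jc_j\varphi(\cdot+\tau_j)\|_1<\eta$. For all large $M$, we also have $\int|\psi-\sum_jc_j\rho_{\tau_j,M}|\,\varphi<\eta$. Applying (a) to this absolute difference,

$$\limsup E|Q\psi-Q'\psi|\le2\eta+\sum_j|c_j|\sqrt{8(1-\omega_{\tau_j,M})}.$$

Let $M\to\infty$ and then $\eta\to0$. ∎

*Proof of Theorem 2.* Rescale so that $\sigma=1$, that is, $(\lambda\epsilon)^p=dm_p$. If no $c$ works, there is a sequence as in Lemma 2 whose supports are at distance at least $2\epsilon$. Along it,

$$E|Z-Z'|^p=d^{-1}E\|X-X'\|_p^p\ge(2/\lambda)^pm_p. \tag{8}$$

Wiener's theorem [21] states that the translates of an integrable function span a dense subspace of $L^1(\mathbb R)$ if its Fourier transform has no real zero. Thus Lemma 2(b) applies to every moderate $\psi$.

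There is a continuous map $\Psi$ from $\mathbb R$ to a separable real Hilbert space such that

$$|z-z'|^p\le\|\Psi(z)-\Psi(z')\|^2,\qquad\|\Psi(z)\|^2=A|z|^p,\qquad A=\max\{1,2^{p-2}\}. \tag{9}$$

For $p\ge2$, take $\Psi(z)=2^{p/2-1}\operatorname{sgn}(z)|z|^{p/2}$. The inequality follows from convexity of $x^{p/2}$ when the signs differ, and from its superadditivity when they agree. For $p<2$, take Schoenberg's map [16], which sends $z$ to the square-integrable function $s\mapsto c_p(e^{\mathrm isz}-1)|s|^{-(1+p)/2}$. By scaling, a suitable $c_p$ gives equality in (9).

We claim that $E\|Q\Psi-Q'\Psi\|^2\to0$. For a Borel map $\Psi_0$ with finitely many values, this follows from Lemma 2(b) and boundedness. By Jensen's inequality and Lemma 2(a),

$$\limsup E\|Q(\Psi-\Psi_0)\|^2\le\int\|\Psi-\Psi_0\|^2\varphi,$$

and likewise for $Q'$. The right side can be made arbitrarily small, which proves the claim.

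Put $\bar\Psi=\Psi-\int\Psi\varphi$. Since $Z,Z'$ are conditionally independent, the calculation in (5) gives

$$E|Z-Z'|^p\le E\|\bar\Psi(Z)\|^2+E\|\bar\Psi(Z')\|^2+\tfrac12E\|Q\Psi-Q'\Psi\|^2\longrightarrow2\int\|\bar\Psi\|^2\varphi.$$

The limit is at most $2Am_p=(2/\lambda_p)^pm_p$. For $p\le2$, it equals $E|\xi_1-\xi_2|^p$. In both stated ranges of $\lambda$, this contradicts (8). ∎

We now return to the uniform kernel of (1). Let $\xi_1,\xi_2$ have density $\varphi_p(z)=e^{-|z|^p}/(2\Gamma(1+1/p))$, for which $m_p=1/p$. Define

$$\Lambda_p=\begin{cases}2\,\big(p\,E|\xi_1-\xi_2|^p\big)^{-1/p},&1\le p\le2,\\[2pt]\big(2/(1+2^{-p/(2p-2)})\big)^{1/p},&2<p<\infty.\end{cases}$$

Then $\Lambda_1=4/3$ and $\Lambda_2=\sqrt2$, and the preceding proof shows that $\Lambda_p\ge\lambda_p$ for $p\le2$. Hence $\Lambda_p>1$ for every finite $p$.

**Theorem 3.** For $1\le p<\infty$ and $0<\lambda<\Lambda_p$, there are $C,c>0$ such that for all $d$ and $D$,

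$$R_D(\epsilon)\le1-\beta_{D*v_{\lambda\epsilon}}+Ce^{-cd}.$$

*Proof.* The ball of radius $r$ has volume $(2r\Gamma(1+1/p))^d/\Gamma(1+d/p)$. As in (6), we obtain

$$v_r\le\Gamma(1+d/p)(ep/d)^{d/p}\,u_{\varphi_p,r},$$

and the factor is $O(\sqrt d)$. It therefore suffices to show that $\alpha(u_{\varphi_p,\lambda\epsilon})\le e^{-cd}$. For $p\le2$, the Fourier transform of $\varphi_p$ is a multiple of a symmetric stable density, which is positive. Theorem 2 then applies.

Let $p>2$, and suppose that a sequence as in Lemma 2 satisfies (8). Put

$$J(z)=\operatorname{sgn}(z)|z|^{p-1},\qquad\psi(z)=\operatorname{sgn}(z)|z|^{p/2},\qquad\gamma=\frac p{2p-2}<1,$$

and let $a=Q|z|^p$, $a'=Q'|z|^p$ and $\delta=|QJ-Q'J|$.

The function $J\varphi_p$ is a multiple of the derivative of $\varphi_p$, so it is an $L^1$ limit of multiples of difference quotients. Lemma 2(b) gives $E\delta\to0$. Lemma 2(a), applied to $|z|^p1_{|z|>M}$, shows that $|Z|^p$ and $|Z'|^p$ are uniformly integrable. So are their conditional expectations $a$ and $a'$. Since $\delta^{2\gamma}\le2(a+a')$, we get $E\delta^{2\gamma}\to0$.

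We next show that

$$-2\,Q\psi\cdot Q'\psi\le2^{-\gamma}(a+a')+2\sqrt{a+a'}\,\delta^\gamma. \tag{10}$$

We may assume that $Q\psi$ and $Q'\psi$ have opposite signs. Reflect both measures if necessary so that $QJ+Q'J\ge0$. Then exchange them if necessary so that $Q'\psi<0$. We have $Q'J\ge-\delta$, and so, with $z_-=\max\{-z,0\}$,

$$2Q'z_-^{p-1}=Q'|z|^{p-1}-Q'J\le(a')^{(p-1)/p}+\delta.$$

By Jensen's inequality and subadditivity of $x^\gamma$,

$$|Q'\psi|\le Q'z_-^{p/2}\le(Q'z_-^{p-1})^\gamma\le2^{-\gamma}\sqrt{a'}+\delta^\gamma.$$

Together with $|Q\psi|\le\sqrt a$, this proves (10).

By (9), $E|Z-Z'|^p\le2^{p-2}E[a+a'-2Q\psi\cdot Q'\psi]$. Now (10) and Cauchy–Schwarz give

$$\limsup E|Z-Z'|^p\le2^{p-1}(1+2^{-\gamma})m_p=(2/\Lambda_p)^pm_p,$$

which contradicts (8). ∎

## 4 Tightness and Comparison

We examine the bounds through three research questions. Each is answered by a construction, and no experiments are involved. We repeatedly use the fact that $R_D(\epsilon)=1$ when $D$ has finite support and differently labelled points are more than $2\epsilon$ apart.

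*RQ1: Is the constant $\lambda_p$ optimal?* It is, for every finite $p$.

**Theorem 4.** Let $1\le p<\infty$ and $\lambda>\lambda_p$. There are an identifiable $\varphi$ and distributions $D$, in a sequence of dimensions tending to infinity, such that $R_D(\epsilon)=1$ and $\beta_{D*u_{\varphi,\lambda\epsilon}}\to1$.

*Proof.* We first use noise $B\in\{0,1\}^d$ with i.i.d. Bernoulli$(q)$ coordinates, where $0<q<1/2$, and smooth it at the end.

*Step 1: hiding the label.* Let $H:\mathbb F_2^k\to G$ be a surjective linear map, and let $d=km$. Apply $H$ to integer vectors block by block, after reduction modulo two. Given $C\subseteq G^m$, draw the label $Y$ uniformly from $C$. Draw $X$ uniformly from the points of $\{0,\dots,2d-1\}^d$ with $HX=Y$.

Let $\mathsf h$ be the entropy of $H(B_1,\dots,B_k)$ in bits. We claim that the Bayes error of $(X+B,Y)$ tends to one as $m\to\infty$, provided that

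$$\liminf m^{-1}\log_2|C|>\log_2|G|-\mathsf h. \tag{11}$$

Each class has $(2d)^d/|G|^m$ points, so

$$P(Y=c,\ X+B=y)\le\frac{|G|^m}{|C|(2d)^d}\,P(HB=Hy-c).$$

For $\eta>0$, let $T$ be the set of values of $HB$ with probability at most $2^{-m(\mathsf h-\eta)}$. The law of large numbers gives $P(HB\in T)\to1$. There are at most $(2d+1)^d\le\sqrt e\,(2d)^d$ possible observations $y$. Hence every classifier has accuracy at most

$$P(HB\notin T)+\sqrt e\,|G|^m\,2^{-m(\mathsf h-\eta)}/|C|.$$

By (11), this tends to zero when $\eta$ is small.

*Step 2: the case $p\ge2$.* Take $k=1$, $G=\mathbb F_2$ and $0<\delta<q$. Let $h_2$ be the binary entropy function. Greedy selection gives a code $C$ with Hamming distance greater than $\delta d$ and $|C|\ge2^{d(1-h_2(\delta))}$. Since $\mathsf h=h_2(q)$, condition (11) holds.

Different classes are more than $(\delta d)^{1/p}$ apart. Subtracting $1/2$ from each noise coordinate preserves the Bayes error and makes the noise radius $d^{1/p}/2$. The ratio of this radius to half the class distance is at most $\delta^{-1/p}$. It is below $\lambda$ when $\delta$ and $q$ are close to $1/2$.

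*Step 3: the case $p<2$.* Fix $0<\eta<1$. Take $k=2^\ell-1$, index a block by the nonzero elements $a\in\mathbb F_{2^\ell}$, and put

$$Hx=\Big(\sum_ax_aa^{2j-1}\Big)_{j=1}^{t+1},\qquad q=\frac{(1+\eta)t}{k}.$$

The BCH bound [12] states that a nonzero binary vector whose first $j$ such sums vanish has weight at least $2j+1$. In particular, $H$ is injective on vectors of weight $t+1$. Its image $G$ therefore satisfies $\binom k{t+1}\le|G|\le2^{(t+1)\ell}$. Let $S\subseteq G$ be the subgroup whose first $t$ entries vanish. Then

$$\log_2|S|\ge\log_2|G|-t\ell\ge\ell-O_t(1).$$

As $\ell\to\infty$, the weight of a noise block converges to a Poisson variable with mean $(1+\eta)t$. This variable lies outside $[t+1,3t]$ with a probability $\tau_t$ that is exponentially small in $t$.

Condition on a weight $w\in[t+1,3t]$ and on a uniformly chosen set of $w-t-1$ of the ones. The remaining ones form a uniform $(t+1)$-subset of at least $k-2t$ positions. Injectivity gives conditional entropy at least $\log_2\binom{k-2t}{t+1}$. Since conditioning reduces entropy,

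$$\log_2|G|-\mathsf h\le\big((t+1)\tau_t+o(1)\big)\ell\qquad(\ell\to\infty).$$

Fix $t$ with $(t+1)\tau_t<\eta/2$. Then fix $\ell$ so large that $q<1/2$ and $\log_2|G|-\mathsf h<\eta\log_2|S|-1$.

Greedy selection gives $C\subseteq S^m$ with $|C|\ge|S|^{\eta m}2^{-m}$ whose words differ pairwise in more than $(1-\eta)m$ places. Thus (11) holds. By the BCH bound, inputs of different classes differ in more than $2t(1-\eta)m$ coordinates. Meanwhile $E\|B\|_p^p=(1+\eta)tm$. The ratio of the noise radius to half the class distance is at most

$$2^{1-1/p}\Big(\frac{1+\eta}{1-\eta}\Big)^{1/p},$$

which is below $\lambda$ for small $\eta$.

*Step 4: smoothing.* The density $\varphi_0\propto(\varphi_p*\varphi_p)(z)\,e^{-z^2}$ is regular. Its Fourier transform is positive, being a Gaussian convolution of the nonnegative, nonzero function $\hat\varphi_p^{\,2}$. Add to each noise coordinate an independent copy of $s\xi_0$, where $\xi_0\sim\varphi_0$.

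The resulting density $\varphi$ does not depend on $m$. It is identifiable because $q\ne1/2$. The Bayes error does not decrease, and for small $s>0$ the ratio remains below $\lambda$. Finally, rescale the data and the noise so that the noise radius is $\lambda\epsilon$. The classes are then more than $2\epsilon$ apart. ∎

The failure also occurs with two classes. By (3), merging the labels at random into two groups keeps at least a quarter of the Bayes error in expectation.

The Fourier condition in Theorem 2 cannot be dropped. Let two equally likely classes be uniform on $(4\mathbb Z)^d$ and $(4\mathbb Z+2)^d$ within a large box. Fair $\pm1$ noise makes them almost indistinguishable, although its radius is only half their distance. After the smoothing of Step 4, this rules out every factor above one for general regular densities.

*RQ2: How far can the uniform kernel be widened?* Dense packings of the vicinity impose a limit.

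**Proposition 1.** Suppose translates of the vicinity pack $\mathbb R^d$ with density $\Delta$. For all $\lambda,\eta>0$, there is a distribution $D$ with $R_D(\epsilon)=1$ and $1-\beta_{D*v_{\lambda\epsilon}}\le\lambda^{-d}/\Delta+\eta$.

*Proof.* Let $V_r$ be the volume of the ball of radius $r$. For points $x_1,\dots,x_N$ in a cube of side $L$,

$$\frac1N\int\max_iv_r(y-x_i)\,dy\le\frac{(L+2r)^d}{NV_r}. \tag{12}$$

Dilate the set of packing centres slightly, keep those in a large cube, and make each an equally likely class. Then $NV_\epsilon/L^d$ can be made arbitrarily close to $\Delta$. Apply (12) with $r=\lambda\epsilon$. ∎

Cubes have $\Delta=1$. Together with Theorem 3, this shows that the $L^p$ vicinity can be widened by a constant factor if and only if $p<\infty$.

For Euclidean balls, saturated packings give $\Delta\ge2^{-d}$. The best factor for the uniform kernel therefore lies in $[\sqrt2,2]$, and we do not determine it. Any factor above $1.521$ would imply a sphere-packing bound better than the Cohn–Elkies rate $2^{-(0.6044\ldots)d}$ (see [20]), which was only recently surpassed [24].

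*RQ3: Can the new bound be stronger than optimal transport?* It can, for every $K\ge5$.

**Theorem 5.** Let $p=2$ and fix $K\ge2$. There are $K$-class distributions $D$ on $\mathbb R^d$ such that, as $d\to\infty$,

$$1-\beta_{D*v_\epsilon}\to1,\qquad\liminf\bar R_D(\epsilon)\ge\tfrac14,\qquad1-\beta_{D*v_{1.4\epsilon}}\to\tfrac1K.$$

Consequently $R_D(\epsilon)\to1/K$, and (2) with $\lambda=1.4$ is asymptotically tight.

*Proof.* Take $\epsilon=1$, $\rho=1.38$ and $N=\lceil d^d/V_\rho\rceil$. Draw $x_1,\dots,x_N$ independently and uniformly from $[0,d]^d$, with independent uniform labels. Let $D$ be uniform on these examples.

First, let $Z\sim v_1$. The probability that some other point lies within distance one of $x_i+Z$ is at most $\rho^{-d}$. The nearest-point classifier thus shows that $E\beta_{D*v_1}\le\rho^{-d}$.

Second, call $x_i$ *crowded* if some unit ball contains it and four other points. The differences $w_1,\dots,w_4$ between these points and $x_i$ then satisfy

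$$\sum_j\|w_j\|^2-\tfrac15\Big\|\sum_jw_j\Big\|^2\le5,$$

because the left side is the sum of squared distances from the five points to their mean. This quadratic form on $\mathbb R^{4d}$ has determinant $5^{-d}$. The ellipsoid therefore has volume $5^{5d/2}\omega_{4d}$, where $\omega_n$ is the volume of the unit ball in $\mathbb R^n$. By a union bound and Stirling's formula,

$$P(x_i\text{ is crowded})\le\frac{5^{5d/2}\omega_{4d}}{\rho^{4d}\omega_d^4}=\Big(\frac{5^5}{4^4\rho^8}\Big)^{d/2}e^{o(d)}\to0,$$

since $5^5/4^4<12.3$ and $\rho^8>13$. Consider the randomised classifier that returns the label of a uniformly chosen data point within distance one, and an arbitrary label if there is none. It is correct with probability at least $1/4$ throughout the vicinity of every uncrowded point.

Third, put $\phi_i=v_{1.4}(\cdot-x_i)/N$ and $f=\sum_i\phi_i$. Let $f_k$ be the part of this sum with label $k$. Averaging over the labels,

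$$E\sum_k(f_k-f/K)^2\le\sum_i\phi_i^2\le f\max_i\phi_i.$$

By Jensen's inequality, Cauchy–Schwarz and (12),

$$E\int\Big(\max_kf_k-\frac fK\Big)\le\Big(\int\max_i\phi_i\Big)^{1/2}\le e^{1.4}\Big(\frac{1.38}{1.4}\Big)^{d/2}\to0.$$

The quantities $\beta_{D*v_1}$, the fraction of crowded points, and $1-\beta_{D*v_{1.4}}-1/K$ are nonnegative, and their sum has expectation tending to zero. Choose realisations along which the sum tends to zero. Finally, (2) gives $R_D(1)\le1/K+o(1)$, and some constant classifier achieves at least $1/K$. ∎

With ten classes, our bound on these distributions tends to $10\%$, while optimal transport cannot establish a limit below $25\%$. The limiting ratio is unbounded as $K$ grows.

## 5 Related Works

Our starting point is the convolution bound of Zhang and Sun [22], who later studied probabilistic robustness from the same viewpoint [23]. Optimal transport characterises the binary optimum [3, 15] and the randomised multiclass optimum [9, 8], and algorithms for the latter are given in [10]. For finite or countable supports, the deterministic optimum is a maximum-weight independent set in a conflict graph [8, 25]. That description is exact, but it is an NP-hard problem in general and does not relate the optimum to noise outside the vicinity.

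The closest ideas come from packing and coding. The factor $\sqrt2$ appears in Blichfeldt's packing bound [4], and $2^{1/p}$ in its $L^p$ analogue [6]. Inequalities (5) and (9) are of this classical kind. Tillich and Zémor proved sharp thresholds for decoding on binary and Gaussian channels [18, 19]. Combined with the Johnson bound, such thresholds show that linear codes correct random errors up to the Johnson radius; see [14, 11] for larger alphabets and improvements there. Alrabiah and Guruswami [1] use posterior sampling to connect distance with decoding.

In these coding results each message is one point, and the Johnson argument relies on there being few candidates near an observation. A class, however, may contain arbitrarily many nearby points, and the nearest one may have the wrong label. Theorem 1 and Lemma 2 replace the bound on the number of candidates by an argument for arbitrary measures.

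Several other ingredients are standard. The first inequality in (3) is the comparison of Cover and Hart [7]. Geometric means of heat flows are studied by Bennett and Bez [2]. Corollary 2 uses randomised smoothing [5], and Theorem 4 uses coset codes, concatenation and the Gilbert–Varshamov argument [12].

## 6 Conclusion

We have shown that certified robust accuracy is limited by the Bayes error under noise substantially larger than the perturbation budget. The bounds require no assumption on the distribution, and they can be tight where the optimal-transport bound is not. The best universal widening factor for identifiable product kernels is $2^{\min(1/p,\,1-1/p)}$, and the uniform kernel can be widened exactly when $p$ is finite. The best factor for the uniform kernel remains open, as does an explicit exponent in Theorem 2.
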